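# The Average Delay of Symmetric Random Access Is Generically Non-Holonomic Beyond Two Users With Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average delay $D(\lambda)$ of a symmetric slotted random access network with $N$ buffered users and Bernoulli or geometric arrivals of rate $\lambda$. Transmission probabilities may depend on the number of non-empty queues, and the receiver decodes up to $M$ packets per slot. A user's service probability is assumed not to increase with the number of non-empty queues. For $N=2$ and $M=1$, $D$ is known to be a rational function. We prove that for every other pair $N\ge2$, $M\ge1$ and almost every choice of the service parameters, $D$ satisfies no linear differential equation with polynomial coefficients. In particular, it is not rational, algebraic or hypergeometric.

For classical slotted ALOHA with $N\ge3$ users, the same holds for every transcendental transmission probability $p$ and every rational $p\le p_N$. Here $p_N=1/(N+1)$ for $4\le N\le8$ and $p_N=1/N$ otherwise. The obstruction lies at the saturation rate $\mu$. For all $p\le p_N$, the delay is an explicit rational function plus a term of exact order $(\mu-\lambda)^{\beta-1}$, where $\beta\in(0,1)$ is explicit and is transcendental when $p$ is rational. We prove such an expansion for all queue-aware networks whose parameters satisfy certain explicit inequalities.

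## I. Introduction

In slotted ALOHA a user interferes with the others only while its queue is non-empty, so the service of each queue depends on the state of all the rest. This interaction makes the delay hard to compute even when the users are identical.

There is one well-known exception. With two identical users and at most one departure per slot, the average delay is a simple rational function of the arrival rate. The derivation breaks down when a third user is added or when two packets can be decoded together. In those cases the literature offers bounds and approximations.

In this work we show that a formula of the same kind is, in general, impossible. A function is *holonomic* if it satisfies a nonzero linear differential equation with coefficients in $\mathbb C[\lambda]$. This class contains the rational, algebraic and hypergeometric functions, and it is closed under sums, products and integration. We prove that the delay lies outside it by determining the delay to second order in heavy traffic. For example, three ALOHA users with Bernoulli arrivals and the throughput-optimal probability $p=1/3$ have
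$$
D(\lambda)=\frac{1-2\lambda}{3(\frac4{27}-\lambda)}+\Theta\Big(\big(\tfrac4{27}-\lambda\big)^{\beta-1}\Big),\qquad
\beta=\frac{\arctan\frac{5}{3\sqrt{21}}}{\arctan\frac{\sqrt{21}}5}\approx0.470,
$$
as $\lambda\uparrow4/27$, and this $\beta$ is transcendental.

### A. Related Work

Sidi and Segall [1] found the delay of two symmetric users on the collision channel. Naware, Mergen and Tong [2] extended it to capture channels and gave bounds for multi-packet reception (MPR). Dimitriou and Pappas [3], whose paper is our starting point, let each user adapt to the status of the other queue. For two symmetric users they obtained an exact formula under capture and bounds under MPR. For three users they considered only stability. For larger networks there are delay bounds [4], delay approximations [5] and mean-field stability results [6].

Two coupled queues can be treated through boundary value problems [7], [3], and two coupled processors were analyzed in heavy traffic in [8]. With more queues, a diffusion limit [9] and light-traffic power series [10] are available for related models. We know of no earlier determination of the second-order term of the delay for $N\ge3$, and no earlier proof that the delay is non-holonomic.

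Several of our tools have earlier sources. Quadratic moment identities are standard [11]. The exponent $1-\beta$ and the harmonic function of Section V are those of Varadhan and Williams [12] for Brownian motion in a wedge, and Lyapunov functions of this type were used for planar random walks in [13]. Bostan, Raschel and Salvy [14] deduced non-holonomicity from the arithmetic nature of an exponent when counting lattice paths. Differential properties of planar reflected Brownian motion are classified in [15]. The main new step here is to control two nearly empty queues inside an $N$-dimensional network, where any other subset of queues may also be nearly empty.

### B. Contribution

All results concern symmetric networks satisfying assumption (A1) of Section II.

#### 1) Delay analysis

- We give an explicit rational function $D_0$ and an exact expression for $D-D_0$ (Theorem III.1). If the total service rate is largest when all queues are non-empty, then $D/D_0\to1$ in heavy traffic (Theorem IV.5).
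- For $N\ge3$, under further explicit conditions, $D-D_0$ has exact order $(\mu-\lambda)^{\beta-1}$ (Theorem V.3). Theorem V.4 is the counterpart for two users with MPR.

#### 2) Non-existence of explicit expressions

- The delay of classical ALOHA with $N\ge3$ users is non-holonomic for every rational $p\le p_N$ and every transcendental $p$ (Theorem VI.3).
- Unless $(N,M)=(2,1)$, the delay is non-holonomic for almost all service parameters (Theorem VI.4). This needs none of the heavy-traffic conditions.

Section II presents the model and Section III the exact expression. Section IV collects preparatory estimates, and Section V identifies the second-order term. Section VI proves non-holonomicity, and Section VII gives numerical values.

## II. System Model

### A. Network Model

There are $N\ge2$ users with infinite buffers and a common receiver. The queue lengths at the start of slot $t$ satisfy
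$$Q(t+1)=Q(t)-X(t)+A(t),$$
where $X(t)\in\{0,1\}^N$ records the departures. The arrivals $A_i(t)$ are i.i.d. with mean $\lambda$ and independent of the channel. They are either all Bernoulli or all geometric on $\{0,1,\dots\}$. With $\sigma^2$ their variance, put
$$v(\lambda)=\sigma^2+\lambda=\begin{cases}2\lambda-\lambda^2&\text{(Bernoulli)},\\2\lambda+\lambda^2&\text{(geometric)}.\end{cases}$$
Let $K$ be the number of non-empty queues, $Z=N-K$ the number of empty ones, and $S=\sum_iQ_i$. Each non-empty user transmits independently with probability $\alpha_K$.

### B. Physical Layer Model

The channel is memoryless, treats the users symmetrically, and delivers at most $M$ packets per slot. The case $M=1$ is the capture channel.

When $K=k$, let $P_{k,n}$ be the probability that exactly $n$ packets depart. The users served form a uniformly random $n$-subset of the non-empty users. We call $P_{k,n}$, $1\le n\le\min(k,M)$, the *service parameters*. Set
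$$\mu_k=\frac1k\sum_nnP_{k,n},\qquad \mu=\mu_N,\qquad c=\sum_n\frac{n(n-1)}{N(N-1)}P_{N,n},\qquad\varepsilon=\mu-\lambda,$$
and $\mu_0=0$. Classical ALOHA has $M=1$ and $\mu_k=p(1-p)^{k-1}$ with $0<p<1$. Throughout we assume

**(A1)** $\mu_1\ge\dots\ge\mu_N>0$, and $P_{k,0}>0$ for $k\ge2$.

Unconditioned probabilities and expectations refer to the stationary distribution. By Little's law the average delay is $D(\lambda)=E[Q_1]/\lambda$. The following lemma is proved in the Appendix.

**Lemma II.1.** *For $0\le\lambda<\mu$ there is a unique stationary distribution, and all its moments are finite. The function $D$ extends analytically to a neighborhood of $[0,\mu)$. Its Taylor coefficients at $0$ are polynomials over $\mathbb Q$ in the service parameters and the numbers $1/(1-P_{k,0})$. These polynomials depend only on $N$, $M$ and the arrival family.*

The coupling between the queues is measured by
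$$\theta=1-\frac{\mu}{\mu_{N-1}},\qquad \bar\theta=\max_{1\le j<N}\frac1j\Big(1-\frac\mu{\mu_{N-j}}\Big),\qquad e_j=\frac{\mu}{\mu_{N-j}}-1+j\theta\quad(0\le j<N).$$
Thus $e_0=e_1=0$, and we put $e_N=0$.

At $\lambda=\mu$, with no queue empty, the increment $\Delta=A-X$ has covariance matrix
$$\Sigma=u(\mathrm{Id}-\zeta\mathbf 1\mathbf 1^{\mathsf T}),\qquad u=v(\mu)-c,\qquad\zeta=\frac{\mu^2-c}{u}.$$
The arrivals make $\Sigma$ positive definite, so $u>0$ and $1-m\zeta>0$ for $m\le N$. Define
$$\tau=\sqrt{1-2\zeta},\qquad \beta=\frac{\arctan\big((1-2\theta)/\tau\big)}{\arctan\tau},\qquad d_m=\frac{1-m\zeta+(m-1)(1-m\bar\theta)}{\max\{1-m\zeta,\,1-m\bar\theta\}}.\tag{1}$$

The heavy-traffic results use two further conditions.

**(A2)** $k\mu_k\le N\mu$ for all $k$. Equivalently, $\bar\theta\le1/N$.

**(A3)** $\max\{0,\zeta\}<\theta<1/2$, and $d_m>1+\beta$ for $3\le m\le N-1$.

For $N=2$, (A2) is the condition of [3] for a convex stability region. It implies $d_N\ge1$, and $d_m>1$ for $2\le m<N$. The first part of (A3) gives $0<\beta<1$. The second part is void for $N\le3$.

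## III. Average Delay for $N$ Users

Define
$$D_0(\lambda)=\frac{v(\lambda)-\lambda^2-(N-1)\theta\,(v(\lambda)-c)}{2\lambda(\mu-\lambda)}.\tag{2}$$

**Theorem III.1.** *For $0<\lambda<\mu$,*
$$\lambda\varepsilon\,(D-D_0)=\frac1NE[S\mu_Ke_Z]+\frac{(N-1)\theta}2\big(E[X_1X_2]-c\big).\tag{3}$$
*The last term is $O(P(Z>0))$, and it vanishes on a capture channel.*

*Proof.* The stationary law is exchangeable and $EX_i=\lambda$. Stationarity of $Q_1^2$ and $Q_1Q_2$ gives
$$E[Q_1X_1]=\lambda EQ_1+\frac{v-\lambda^2}2,\qquad E[Q_1X_2]=\lambda EQ_1+\frac{E[X_1X_2]-\lambda^2}2.\tag{4}$$
Conditioning on the state,
$$E[Q_1X_1]=E[Q_1\mu_K],\qquad (N-1)E[Q_1X_2]=E[Q_1\mu_K(N-1-Z)].$$
Hence $E[Q_1\mu_KZ]=(N-1)(v-E[X_1X_2])/2$. On $\{Q_1>0\}$ we have $\mu=\mu_K(1-\theta Z+e_Z)$. Multiplying by $Q_1$ and taking expectations gives (3). Finally, $X_1X_2$ has conditional mean $c$ when $Z=0$, and it is identically zero when $M=1$. ∎

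**Remark 1.** On a capture channel, $D=D_0$ whenever $1/\mu_k$ is an affine function of $k$. For $N=2$ this is automatic, and (2) recovers the formulas of [1]–[3].

**Remark 2.** For classical ALOHA, $e_j=(1-p)^j-1+jp\ge0$, so $D\ge D_0$ at every stable load. Also $e_2=p^2\neq0$.

## IV. Preparatory Analysis and Results

In this section and the next we assume (A2) and $\mu/2\le\lambda<\mu$. The positive constants $\delta,C$ may change from line to line. They, and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $\varepsilon$ or on the state.

For a set $J$ of users and a state $q$, put
$$S_J=\sum_{i\in J}q_i,\qquad r_J=1+S_J,\qquad r=1+S.$$
Let $I_J$ be the indicator that some queue in $J$ is empty, and $O_J$ the indicator that some queue outside $J$ is empty. Write $\mathcal Lf(q)=E_q[f(q+\Delta)-f(q)]$, where $E_q$ conditions on the current state $q$. By Lemma II.1, $E[\mathcal Lf]=0$ for every $f$ of polynomial growth.

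**Lemma IV.1.** *For each $n\ge1$, $E[r^n]\lesssim\varepsilon^{-n}$. If $|J|\ge2$, $B\subset\mathbb Z_+^J$ is finite and $n\ge0$ is an integer, then*
$$P(Q_J\in B)\lesssim P(Q_J=n\mathbf 1),\qquad E[r;Q_J\in B]\lesssim E[r;Q_J=n\mathbf 1].\tag{5}$$

*Proof.* The first claim follows by induction from
$$\mathcal Lq_1^{n+1}\le-(n+1)\varepsilon q_1^n+C(1+q_1^{n-1}).$$

For (5), let $t_0=\max_BS_J$ and consider the following evolution. For $t_0$ slots, $J$ has no arrivals and loses a packet whenever it has one. For the next $n$ slots, each queue in $J$ receives exactly one packet and none is served. By (A1) this has probability at least $\delta$ from any state with $q_J\in B$. It ends at $q_J=n\mathbf 1$, and it reduces $r$ by a factor of at most $1+N(t_0+n)$. Stationarity gives (5). ∎

### A. Test functions

Let $f$ be smooth on $\mathbb R_+^J\setminus\{0\}$ and homogeneous of degree $\kappa\le2$. Each queue decreases by at most one per slot, the third moments of $\Delta$ are bounded, and $E_q[\Delta\Delta^{\mathsf T}]=\Sigma+O(\varepsilon+1_{\{Z>0\}})$. For $S_J\ge2N$, Taylor's formula therefore gives
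$$\mathcal Lf=b\cdot\nabla f+\mathcal Gf+O\big(r_J^{\kappa-3}+(\varepsilon+1_{\{Z>0\}})r_J^{\kappa-2}\big),\tag{6}$$
where $b_i=\lambda-\mu_K1_{\{q_i>0\}}$ and $\mathcal G=\frac12\sum_{i,j\in J}\Sigma_{ij}\partial_i\partial_j$.

Small states are handled by *truncation*. If a function $f$ of $q_J$ tends to infinity and $F=\max\{f,L\}$, then $\mathcal LF\ge0$ on the finite set $\{f\le L\}$, and $\mathcal LF\ge\mathcal Lf$ outside it.

**Lemma IV.2.** *Let $|J|=m\ge2$ and $\max\{0,2-d_m\}<\kappa<2$. There are a quadratic form $V\asymp S_J^2$ on $\mathbb R_+^J$, a constant $L>0$ and a finite set $B$ such that $F=\max\{V^{\kappa/2},L\}$ satisfies*
$$\mathcal LF\ge\delta\big(r_J^{\kappa-2}+I_Jr_J^{\kappa-1}\big)1_{\{q_J\notin B\}}-C(\varepsilon+O_J)r_J^{\kappa-1}.\tag{7}$$

*Proof.* All vectors and matrices are restricted to $J$. Let
$$h=\bar\theta+\eta,\qquad H=(1-mh)\mathrm{Id}+h\mathbf 1\mathbf 1^{\mathsf T},\qquad V=q^{\mathsf T}Hq,\qquad f=V^{\kappa/2}.$$
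Then $\nabla f=\kappa V^{\kappa/2-1}Hq$ and
$$\mathcal Gf=\frac\kappa2V^{\kappa/2-1}\Big[\operatorname{tr}(H\Sigma)-(2-\kappa)\frac{q^{\mathsf T}H\Sigma Hq}{V}\Big].$$

At $\eta=0$, the matrix $H$ is positive semidefinite, it commutes with $\Sigma$, and $V\ge S_J^2/m$. The eigenvalues of $H\Sigma$ are $u(1-m\zeta)$, once, and $u(1-m\bar\theta)$, $m-1$ times. The bracket is thus at least the largest eigenvalue times $d_m-2+\kappa>0$. By compactness of the simplex we can fix $\eta>0$ so small that $V\asymp S_J^2$ and $\mathcal Gf\gtrsim S_J^{\kappa-2}$ on the orthant.

Suppose that $O_J=0$ and exactly $j<m$ queues of $J$ are empty. Then $K=N-j$ and
$$Hq\cdot(b+\varepsilon\mathbf 1)=S_J\mu_K\big[hj-(1-\mu/\mu_K)\big]\ge\eta j\mu S_J.$$
So $b\cdot\nabla f\ge\delta I_Jr_J^{\kappa-1}-C\varepsilon r_J^{\kappa-1}$, and the error in (6) is absorbed for large $S_J$. If $O_J=1$, it is enough that $\mathcal Lf=O(r_J^{\kappa-1})$. Truncation completes the proof. ∎

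### B. Sets of nearly empty queues

**Lemma IV.3.** *For $0<\kappa<1$ and $|J|\ge2$,*
$$E[r^\kappa;Z>0]\lesssim\varepsilon^{1-\kappa},\qquad E[(1+\varepsilon r)r_J^{\kappa-1}]\lesssim\varepsilon^{1-\kappa}.$$

*Proof.* Since $d_m\ge1$, Lemma IV.2 applies with degree $1+\kappa$. Take expectations in (7), and restore the set $B$ by using (5) with $n\mathbf 1\notin B$. This gives
$$E[r_J^{\kappa-1}+I_Jr_J^\kappa]\lesssim\varepsilon E[r^\kappa]+E[O_Jr^\kappa].$$
When $J$ contains all users, $O_J=0$, and the first claim follows from Lemma IV.1. It then follows that $E[r_J^{\kappa-1}]\lesssim\varepsilon^{1-\kappa}$ for every $J$ and every $\kappa\in(0,1)$.

To insert the factor $\varepsilon r$, apply Hölder's inequality with exponents $n$ and $n/(n-1)$, where $n$ is so large that $(1-\kappa)n/(n-1)<1$. ∎

Equation (3) requires estimates weighted by the total backlog. Define
$$a_J(\kappa)=E[r\,I_Jr_J^{\kappa-1}].$$

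**Lemma IV.4.** *Let $0<\kappa<1$.*

*(a) Let $|J|\ge2$, and let $F$ be a function of $q_J$ with $0\le F\lesssim r_J^\kappa$ and $|F(q+\Delta)-F(q)|\lesssim r_J^{\kappa-1}|\Delta|$. If $\mathcal LF\ge G-C(\varepsilon+O_J)r_J^{\kappa-1}$ with $G\ge0$, then*
$$E[rG]\lesssim\varepsilon^{1-\kappa}+\sum_{j\notin J}a_{J\cup\{j\}}(\kappa).$$

*(b) Let $2\le m_0\le N$, and suppose $\kappa>2-d_m$ for $m_0\le m\le N-1$. Then $a_J(\kappa)\lesssim\varepsilon^{1-\kappa}$ for $|J|\ge m_0$. In particular, $E[r;Z\ge m_0]\lesssim\varepsilon^{1-\kappa}$.*

*Proof.* By (A2), $\mathcal Lr=N\lambda-K\mu_K\ge-N\varepsilon$. Hence
$$\mathcal L(rF)=r\mathcal LF+F\mathcal Lr+O(r_J^{\kappa-1})\ge rG-C(1+\varepsilon r)r_J^{\kappa-1}-CrO_Jr_J^{\kappa-1}.$$
If $q_j=0$ for some $j\notin J$, then $r_J=r_{J\cup\{j\}}$ and $I_{J\cup\{j\}}=1$. Taking expectations and using Lemma IV.3 proves (a).

For (b) we use downward induction on $|J|$. The case $|J|=N$ is Lemma IV.3. For smaller $J$, apply (a) to the function of Lemma IV.2, and restore $B$ by (5). The last claim holds because $E[r;Q_J=0]\le a_J(\kappa)$. ∎

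**Theorem IV.5.** *Under (A1) and (A2),*
$$\lim_{\lambda\uparrow\mu}(\mu-\lambda)D(\lambda)=\frac{u\,(1-\zeta-(N-1)\theta)}{2\mu}>0.$$

*Proof.* Lemma IV.4(b) applies with $m_0=2$ and $\kappa$ close to $1$. Together with Lemma IV.3, it shows that the right side of (3) tends to zero. The limit is therefore that of $\varepsilon D_0$. It is positive because $\theta\le1/N$ and $\zeta<1/N$. ∎

## V. The Second-Order Term

We now assume (A3) as well. Fix a pair $J$ of users, write $q_J=(x,y)$, and put $\gamma=1-\beta$ and $\psi=\arctan\tau$.

### A. A harmonic function for two queues

Let
$$w=(x+y)+i\tau(x-y),\qquad\Phi=\operatorname{Re}w^\gamma.$$
Under $\Sigma$, the real and imaginary parts of $w$ are uncorrelated and have the same variance $2u\tau^2$. Hence $\mathcal G\Phi=0$. The quadrant corresponds to $|\arg w|\le\psi<\pi/2$, so
$$\Phi\asymp(x+y)^\gamma,\qquad(\partial_x+\partial_y)\Phi=2\gamma\operatorname{Re}w^{-\beta}\asymp(x+y)^{\gamma-1}.\tag{8}$$
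On the axis $y=0$ we have $\partial_x\Phi=\gamma\Phi/x>0$. By the definition of $\beta$, on this axis
$$(-\theta,1-\theta)\cdot\nabla\Phi=\gamma|w|^{-\beta}\big[(1-2\theta)\cos\beta\psi-\tau\sin\beta\psi\big]=0.\tag{9}$$
The other axis is symmetric.

To absorb the lattice errors, define
$$\Psi_\pm=\Phi\pm\big(\sqrt\Phi+t\,(x+y)^{\gamma-1}\big),\qquad\Psi_\pm(0,0)=0,$$
where $t$ is a large constant.

**Lemma V.1.** *There are $t$, $L$, $n$ and a finite set $B$ such that*
$$\mathcal L\Psi_+\le-\delta\varepsilon r_J^{\gamma-1}\quad\text{for }q_J\notin B,\tag{10}$$
*and such that $F=\max\{\Psi_-,L\}$ satisfies, at every state,*
$$\mathcal LF\ge\delta1_{\{q_J=(n,n)\}}-C(\varepsilon+O_J)r_J^{\gamma-1}.\tag{11}$$

*Proof.* Apply (6) to each summand of $\Psi_\pm$. We choose $t$ first and then take $r_J$ large. By (8), the part $-\varepsilon(1,1)$ of the drift contributes a negative term of order $\varepsilon r_J^{\gamma-1}$, which absorbs the errors $O(\varepsilon r_J^{\gamma-2})$. We examine the remaining terms in three cases.

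*No queue is empty.* The remaining terms are $\pm\mathcal G\sqrt\Phi+O(r_J^{\gamma-3})$. Here
$$-\mathcal G\sqrt\Phi=\tfrac18\Phi^{-3/2}\,\nabla\Phi^{\mathsf T}\Sigma\nabla\Phi\asymp r_J^{\gamma/2-2},$$
which dominates the error.

*One queue of $J$ is empty, say $y=0$.* The drift of $(x,y)$ is
$$-\varepsilon(1,1)+\mu_{N-1}(-\theta,1-\theta)-(\mu_K-\mu_{N-1})(1,0).$$
By (9), the middle vector contributes exactly $\mp t\beta\mu_{N-1}(1-2\theta)x^{\gamma-2}$. The higher-order terms are at most $Cr_J^{\gamma-2}+Ctr_J^{\gamma-3}$ in absolute value, with $C$ independent of $t$. They are dominated when $t$, and then $r_J$, is large. The last vector contributes a non-positive amount to $\mathcal L\Psi_+$, and it vanishes unless $O_J=1$.

*Only queues outside $J$ are empty.* The remaining drift is $-(\mu_K-\mu)(1,1)$, with $\mu_K-\mu\ge\theta\mu_{N-1}>0$. By (8) it contributes a negative term of order $r_J^{\gamma-1}$, which dominates all higher-order terms.

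This proves (10). It also shows that, for large $r_J$,
$$\mathcal L\Psi_-\ge\delta r_J^{\gamma/2-2}-C(\varepsilon+O_J)r_J^{\gamma-1}.$$
Truncation gives (11) for any fixed $n$ with $\Psi_-(n,n)>L$. ∎

### B. Networks with $N\ge3$ users

**Lemma V.2.** *If $N\ge3$, then $E[r;Q_J=0]\asymp\varepsilon^\beta$ as $\varepsilon\downarrow0$.*

*Proof. Upper bound.* By (A3), Lemma IV.4(b) applies with $m_0=3$ and $\kappa=\gamma$. Part (a) of that lemma, applied to (11), then gives $E[r;Q_J=(n,n)]\lesssim\varepsilon^{\beta}$. Now use (5).

*Lower bound.* For constants $L\ge2N$ and $\Lambda\ge2$ to be chosen, put
$$\rho=S+L,\qquad g=\log\Big(1+\frac1{\varepsilon\rho}\Big),\qquad f=\varepsilon^\gamma\Psi_++g,\qquad U=e^{-\Lambda f}.$$
We will show that $U$ has positive drift unless $q_J$ lies in a fixed finite set. Let
$$\nu_1=\varepsilon^\gamma r_J^{\gamma-1},\qquad\nu_2=\frac1{\rho(1+\varepsilon\rho)},\qquad\nu=\nu_1+\nu_2.$$
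Then
$$\frac1{2\rho}\le\nu\le\varepsilon^\gamma+\frac1L.\tag{12}$$
For the left inequality, use $\nu_2$ when $\varepsilon\rho\le1$ and $\nu_1$ otherwise.

As a function of $S$, $g$ has $g'=-\nu_2$ and $0\le g''\le2\nu_2/\rho$. Since $\mathcal LS\ge-N\varepsilon$,
$$\mathcal Lg\le C\nu_2(\varepsilon+1/\rho)=C\rho^{-2}.\tag{13}$$

Let $q_J\notin B$ and $\xi=f(q+\Delta)-f(q)$. Then
$$|\xi|\lesssim\nu|\Delta|,\qquad\xi=\nabla f\cdot\Delta+O\big(\nu(r_J^{-1}+\rho^{-1})|\Delta|^2\big).$$
For a user $i\notin J$ we have $\partial_if=-\nu_2$. By (8), $(\partial_x+\partial_y)f+2\nu_2\asymp\nu_1$ for large $r_J$. Hence $|\nabla f|\gtrsim\nu$. The arrivals are independent of the departures, so $E_q(\nabla f\cdot\Delta)^2\ge\sigma^2|\nabla f|^2$.

Since $\rho\ge r_J$, after enlarging $B$ we obtain from (10), (12) and (13) that
$$E_q\xi\le C\nu^2,\qquad E_q\xi^2\ge\delta\nu^2,\qquad E_q|\xi|^3\le C\nu^3.$$
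These constants are independent of $L$ and $\Lambda$. The inequality $e^{-z}\ge1-z+z^2/2-z^3/6$ holds for all real $z$, so
$$\frac{\mathcal LU}U\ge\nu^2\Big(-C\Lambda+\frac{\delta\Lambda^2}2-C\Lambda^3\nu\Big).$$
Choose $\Lambda$ large, then $L$ large and $\varepsilon$ small. By (12),
$$\mathcal LU\ge U\nu^2\ge\frac U{4\rho^2}\quad\text{for }q_J\notin B.$$

For $q_J\in B$, the inequality $e^{-z}\ge1-z$ and (13) give $\mathcal LU\ge-CU(\varepsilon^\gamma+\rho^{-2})$. Also $U\le\min\{\varepsilon\rho,(\varepsilon\rho)^2\}$, because $\Psi_+\ge0$ and $\Lambda\ge2$. Therefore $E[\mathcal LU]=0$ yields
$$E[U\rho^{-2}]\lesssim E[U(\varepsilon^\gamma+\rho^{-2});Q_J\in B]\lesssim\varepsilon^{1+\gamma}E[r;Q_J\in B].\tag{14}$$

By Lemmas IV.1 and IV.3, both $E[\varepsilon r]$ and $E[(\varepsilon r)^{-1/2}]$ are bounded. Thus $\delta\le\varepsilon r\le C$ with probability at least $1/2$, and on this event $U\rho^{-2}\gtrsim\varepsilon^2$. Now (14) gives $E[r;Q_J\in B]\gtrsim\varepsilon^{1-\gamma}$. Applying (5) with $n=0$ finishes the proof. ∎

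**Theorem V.3.** *Let $N\ge3$, assume (A1)–(A3), and suppose $e_2\ne0$. Then, as $\lambda\uparrow\mu$,*
$$\frac{D(\lambda)-D_0(\lambda)}{e_2}\asymp(\mu-\lambda)^{\beta-1}.$$

*Proof.* The inequalities in (A3) are strict, so Lemma IV.4(b) holds with $m_0=3$ and some $\kappa<\gamma$. Hence $E[r;Z\ge3]=o(\varepsilon^\beta)$. Lemma IV.3 gives $P(Z>0)=o(\varepsilon^\beta)$.

Summing Lemma V.2 over all pairs, we get $E[S;Z=2]\asymp\varepsilon^\beta$. The right side of (3) equals
$$\frac{e_2\mu_{N-2}}N\,E[S;Z=2]+o(\varepsilon^\beta),$$
which proves the claim. ∎

**Remark 3.** For three users on a capture channel satisfying (A1)–(A3), $D$ is rational if and only if $1/\mu_1,1/\mu_2,1/\mu_3$ are in arithmetic progression. This follows from Remark 1 and Theorem V.3, since $\beta$ is not an integer.

### C. Two users with multi-packet reception

**Theorem V.4.** *Let $N=2$ and $c>0$, and assume (A1)–(A3). Then, as $\lambda\uparrow\mu$,*
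$$D(\lambda)-D_0(\lambda)+\frac{\theta c}{\lambda(2\mu-\mu_1)}\asymp(\mu-\lambda)^\beta.$$

*Proof.* Flow conservation gives
$$2\varepsilon=(2\mu-\mu_1)P(Z>0)+\mu_1P(Z=2),$$
and $2\mu>\mu_1$ because $\theta<1/2$. Also $E[X_1X_2]-c=-cP(Z>0)$. By (3), the expression in the theorem equals
$$\frac{\theta c\mu_1}{2\lambda(2\mu-\mu_1)}\cdot\frac{P(Z=2)}\varepsilon.$$
Here $O_J=0$ and $r_J=r$. Taking expectations in (10) and (11), and using (5), shows that $P(Z=2)\asymp\varepsilon E[r^{-\beta}]$. Finally $E[r^{-\beta}]\asymp\varepsilon^\beta$. The upper bound is Lemma IV.3, and the lower bound follows from Jensen's inequality and Lemma IV.1. ∎

**Remark 4.** The upper and lower delay bounds of [3] replace $P(Z=0)$ by $1$ and by $0$. In our notation they are $D_0$ and $D_0-\theta c/(2\lambda\varepsilon)$. Under the conditions of Theorem V.4, the upper bound has bounded error in heavy traffic, while the lower bound has error of order $1/\varepsilon$.

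## VI. Non-Existence of Holonomic Expressions

The function $(\mu-\lambda)^{\beta-1}$ is holonomic over $\mathbb C$ for any $\beta$, so the exponent alone is not enough. We combine it with the rationality of the light-traffic coefficients.

**Lemma VI.1.** *Suppose that the service parameters are rational, and that $|D-D_1|\asymp(\mu-\lambda)^s$ as $\lambda\uparrow\mu$ for some $D_1\in\mathbb Q(\lambda)$. If $D$ is holonomic, then $s$ is algebraic.*

*Proof.* A differential equation for $D$ is a linear dependence among finitely many of the functions $\lambda^iD^{(j)}$. By Lemma II.1 these have rational Taylor coefficients, so there is also a dependence over $\mathbb Q$. By analyticity it holds on all of $(0,\mu)$.

It follows that $f(x)=(D-D_1)(\mu-x)$ satisfies an equation over $\mathbb Q[x]$. After multiplying by a power of $x$, we can write it as
$$\mathcal Pf=0,\qquad\mathcal P=\sum_{j=0}^nx^jp_j\Big(x\frac d{dx}\Big),\qquad p_j\in\mathbb Q[T],\quad p_0\ne0.$$

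Let $\varphi$ be a smooth non-negative cutoff equal to $1$ near $0$, with support so small that $f$ has constant sign there. Then $\mathcal P(\varphi f)$ has compact support away from $0$. For real $z>-s$, put
$$\hat f(z)=\int_0^\infty\varphi(x) f(x)\,x^{z-1}dx.$$
Integration by parts gives
$$\sum_{j=0}^np_j(-z-j)\hat f(z+j)=\int_0^\infty\mathcal P(\varphi f)\,x^{z-1}dx.\tag{15}$$
To justify it at $0$, insert a smooth factor $\chi(x/h)$, where $\chi$ vanishes near $0$ and equals $1$ on $[1,\infty)$, and move all derivatives off $\varphi f$. The resulting errors are $O(h^{s+z})$, which tends to zero with $h$.

As $z\downarrow-s$ we have $|\hat f(z)|\to\infty$, while the terms with $j\ge1$ and the right side of (15) stay bounded. Hence $p_0(s)=0$. ∎

**Lemma VI.2.** *Let $\zeta<\theta<1/2$ be rational, and put*
$$\omega=2\theta(1-\theta),\qquad T_1=\frac{2(\omega-\zeta)}{1-\zeta-\omega},\qquad T_2=\frac{2\zeta}{1-\zeta}.$$
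*If some prime $\ell$ divides the reduced denominator of exactly one of $T_1,T_2$, then $\beta$ is transcendental.*

*Proof.* Let $z_1=e^{2i\beta\psi}$ and $z_2=e^{2i\psi}$. By (1), $z_j+z_j^{-1}=T_j$, so both numbers are algebraic. Extend the $\ell$-adic absolute value to $\overline{\mathbb Q}$. Then $|z_j|_\ell=1$ if and only if $|T_j|_\ell\le1$, and this holds for exactly one $j$.

If $\beta=a/b$ with positive integers $a,b$, then $z_1^b=z_2^a$, a contradiction. So $\beta$ is irrational.

The Gelfond–Schneider theorem [16] states that $e^{\beta l}$ is transcendental whenever $l\neq0$, $e^l$ is algebraic, and $\beta$ is algebraic and irrational. Taking $l=2i\psi$ shows that $\beta$ cannot be algebraic. ∎

Recall that $p_N=1/(N+1)$ for $4\le N\le8$, and $p_N=1/N$ otherwise.

**Theorem VI.3.** *Consider classical slotted ALOHA with $N\ge3$ users.*

*(a) If $0<p\le p_N$, then $D-D_0\asymp(\mu-\lambda)^{\beta-1}$ as $\lambda\uparrow\mu$.*

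*(b) If in addition $p$ is rational, then $\beta$ is transcendental and $D$ is not holonomic.*

*(c) If $p\in(0,1)$ is transcendental, then $D$ is not holonomic.*

*Proof.* (a) Here $\theta=\bar\theta=p$ and $e_2=p^2$. Moreover $\zeta=\mu/(2-\mu)$ for Bernoulli arrivals and $\zeta=\mu/(2+\mu)$ for geometric arrivals, so $0<\zeta<p$. The remaining inequalities of (A3) are checked in the Appendix, and Theorem V.3 applies.

(b) Write $p=a/b$ in lowest terms. For Bernoulli arrivals,
$$T_2=\frac\mu{1-\mu},\qquad T_1=\frac{2(\omega(2-\mu)-\mu)}{2(1-\mu)-\omega(2-\mu)}.$$
The integer $b^N-a(b-a)^{N-1}$ is odd, exceeds $1$, and is coprime to $ab(b-a)$. Let $\ell$ be one of its prime factors. Then $\mu\equiv1$ and $\omega\not\equiv0$ modulo $\ell$. Hence $|T_2|_\ell>1$ and $|T_1|_\ell\le1$.

For geometric arrivals,
$$T_2=\mu,\qquad T_1=\frac{2(\omega(2+\mu)-\mu)}{2-\omega(2+\mu)}.$$
Let $\ell$ be a prime factor of $b$. Then $|\mu|_\ell>1$ and $|\omega|_\ell>1$, so $|T_2|_\ell>1$ and $|T_1|_\ell=|2|_\ell\le1$. In both cases Lemmas VI.2 and VI.1 give the claim.

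(c) An equation of order and degree at most $n$ exists exactly when the series $\lambda^iD^{(j)}$, $0\le i,j\le n$, are linearly dependent. This means that all maximal minors of their coefficient matrix vanish. By Lemma II.1 each minor is a rational function of $p$ over $\mathbb Q$ with no pole in $(0,1)$. If the minors vanish at a transcendental $p$, they vanish identically. Then $D$ would be holonomic at $p=1/(N+1)$, contrary to (b). ∎

**Theorem VI.4.** *Let $N\ge2$, $M\ge1$ and $(N,M)\ne(2,1)$. If the service parameters satisfy (A1) and are algebraically independent over $\mathbb Q$, then $D$ is not holonomic. In particular, this holds for Lebesgue-almost all parameters satisfying (A1).*

*Proof.* The minors used in the proof of Theorem VI.3(c) are rational functions over $\mathbb Q$ of the service parameters, with no poles where (A1) holds. If they vanish at an algebraically independent point, they vanish identically. It therefore suffices to exhibit one non-holonomic network for each $(N,M)$.

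For $N\ge3$, take classical ALOHA with $p=1/(N+1)$, setting $P_{k,n}=0$ for $n\ge2$.

For $N=2$ and $M\ge2$, take $P_{1,1}=1$, $P_{2,1}=1/3$ and $P_{2,2}=1/2$. Then $\mu=2/3$, $\theta=1/3$ and $c=1/2$. The triple $(\zeta,T_1,T_2)$ equals $(-\frac17,\frac{37}{22},-\frac14)$ for Bernoulli arrivals and $(-\frac1{23},\frac{101}{62},-\frac1{12})$ for geometric arrivals. Apply Theorem V.4, then Lemma VI.2 with $\ell=11$ or $\ell=31$ respectively, and then Lemma VI.1. ∎

## VII. Numerical Results

The table evaluates Theorem IV.5 and the exponent (1) for classical ALOHA.

| $N$ | $p$ | $\mu$ | $\lim\varepsilon D$, Bernoulli | $\beta$, Bernoulli | $\lim\varepsilon D$, geometric | $\beta$, geometric |
|---|---|---|---|---|---|---|
| 3 | 1/3 | 0.1481 | 0.235 | 0.470 | 0.284 | 0.461 |
| 4 | 1/5 | 0.1024 | 0.328 | 0.748 | 0.369 | 0.741 |
| 10 | 1/10 | 0.0387 | 0.079 | 0.883 | 0.083 | 0.882 |

Treating all other users as saturated would give the limits $1-\mu$ for Bernoulli arrivals and $1$ for geometric arrivals. For ten users, this overestimates the heavy-traffic delay by a factor of about twelve. The relative error of $D_0$ has order $\varepsilon^\beta$, so for three users it decays more slowly than $\sqrt\varepsilon$.

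## VIII. Conclusions

Among symmetric queue-aware networks satisfying (A1), the two-user capture network is the only case $(N,M)$ in which the delay is holonomic for generic parameters. Under (A2) and (A3) we also determined the heavy-traffic delay for $N\ge3$ to second order, provided $e_2\ne0$. The correction comes from slots in which exactly two queues are empty.

Our results do not exclude integral representations or other non-holonomic expressions, and they give the order of the correction but not its constant. For classical ALOHA with $p>p_N$, we have not determined the exponent in general, nor proved non-holonomicity for each rational $p$.

## Appendix

**Proof of Lemma II.1.** Fix $\lambda_0\in[0,\mu)$. Choose $z>1$ so close to $1$ that, at $\lambda=\lambda_0$,
$$E[z^{A_1}](1-\mu+\mu/z)<1,\qquad z\lambda_0<1+\lambda_0.$$
Let $W(q)=\sum_iz^{q_i}$. By (A1), the transition operator $\mathcal T_\lambda$ satisfies $\mathcal T_\lambda W\le(1-\delta)W+C$ for $\lambda\ge0$ near $\lambda_0$. The empty state is reachable from every state and has a self-loop.

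By [17, Theorem 16.0.1], there is a unique stationary law $\pi_\lambda$ with $\pi_\lambda W<\infty$. Moreover $\mathcal T_\lambda^n\to\mathbf 1\otimes\pi_\lambda$ geometrically, in operator norm, on the space of functions bounded by a multiple of $W$. So $1$ is a simple isolated eigenvalue.

Let $U_i$ be the shift that adds a packet to queue $i$; its norm is at most $z$. The operator $\mathcal T_\lambda$ is the product of the departure operator and the arrival operators, which are $1-\lambda+\lambda U_i$ or $(1+\lambda-\lambda U_i)^{-1}$. It is therefore analytic near $\lambda_0$. The spectral projection of a simple isolated eigenvalue of an analytic family is analytic [18, Chapter VII, §1]. Hence $EQ_1$ is analytic. It vanishes at $\lambda=0$, so $D$ is analytic too.

At $\lambda_0=0$, write $\mathcal T_\lambda=\sum_j\lambda^j\mathcal T^{(j)}$ and $\pi_\lambda=\sum_n\lambda^n\pi^{(n)}$. Then $\pi^{(0)}$ is the unit mass at the empty state, and for $n\ge1$,
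$$\pi^{(n)}(\mathrm{Id}-\mathcal T^{(0)})=\eta_n:=\sum_{j=1}^n\pi^{(n-j)}\mathcal T^{(j)},\qquad\pi^{(n)}\mathbf 1=0.$$
Thus $\pi^{(n)}=\sum_{k\ge0}\eta_n(\mathcal T^{(0)})^k$. Since $\mathcal T^{(j)}$ adds at most $j$ packets, induction shows that $\pi^{(n)}$ is supported on $\{S\le n\}$. On the non-empty states of this finite set, the system is triangular with diagonal entries $1-P_{K,0}>0$. The value at the empty state is fixed by $\pi^{(n)}\mathbf 1=0$. This gives the stated form of the coefficients. ∎

**Condition (A3) for classical ALOHA.** Let $N\ge4$ and $p\le p_N$, so that $p\le1/5$. We must show
$$(m-1)(1-mp)>\beta(1-m\zeta)\qquad(3\le m\le N-1).\tag{16}$$
The difference of the two sides is concave in $m$, so it suffices to check $m=3$ and $m=N-1$.

Put $y=(p-\zeta)/(1-p)\in(0,1)$. From (1), $\tan((1-\beta)\psi)=y/\tau\ge y$, and $\psi\le\pi/4$. Hence $1-\beta\ge\frac4\pi\arctan y\ge y$, and
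$$\beta(1-m\zeta)\le\frac{1-2p}{1-p}-\zeta\,\frac{m(1-2p)-1}{1-p}.\tag{17}$$

For $m=3$, (16) follows from (17) because $2(1-3p)(1-p)-(1-2p)=1-6p+6p^2>0$. This settles $N=4$.

For $m=N-1$, $N\ge5$ and $p\le1/(N+1)$, the left side of (16) is at least $2(N-2)/(N+1)\ge1$, and the right side is less than $1$.

Finally, let $m=N-1$, $N\ge9$ and $1/(N+1)\le p\le1/N$. The left side of (16) is at least $(N-2)/N$. Since $\mu\ge1/(eN)$, we have $\zeta\ge1/(2eN+1)>1/(5.6N)$. In (17),
$$\frac{1-2p}{1-p}\le\frac{N-1}N,\qquad\frac{m(1-2p)-1}{1-p}\ge N-3-\frac1{N-1}>5.6.$$
So the right side of (16) is less than $(N-2)/N$. ∎
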